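# How Many Global Averages Does Gossip SGD Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip-PGA (Chen et al., 2021) interrupts Gossip SGD with an All-Reduce every $H$ iterations in order to reach linear speedup sooner. We determine how many All-Reduces this takes when the step sizes and averaging times are chosen freely. Our lower bounds cover convex and non-convex problems on vertex-transitive networks. They hold against a controller that knows the objective and every future sample, and simple periodic schedules attain the resulting counts.

With iid data on a ring of $n$ nodes, $\Theta(n^3)$ All-Reduces are necessary and sufficient at every horizon from order $n^3$ to order $n^5$. None are needed afterwards. The transient stage at period $H$ is $\Theta(n^3H)$ on the ring and $\Theta(n^3\log^2H)$ on the two-dimensional torus, where the known bound is $O(n^3H^2)$. With non-iid data, the known bound $O(n^3H^4)$ cannot be improved by any such tuning.

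## 1 Introduction

Consider $n$ nodes that use stochastic gradients to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i).\tag{1}$$

Parallel SGD averages all models after every step and eventually has error of order $1/\sqrt{nT}$ after $T$ iterations. This rate is called linear speedup. Gossip SGD averages only among neighbors, through a mixing matrix $W$ with contraction factor $\beta$. Local SGD averages globally, but only once in $H$ iterations. Both reach linear speedup after an initial *transient stage*.

Chen et al. (2021) combine the two in Gossip-PGA. They bound its transient stage by $n^3\beta^4C_\beta^2$ for iid data and by $n^3\beta^4C_\beta^2D_\beta^2$ for non-iid data, where $C_\beta=\sum_{k<H}\beta^k$ and $D_\beta=\min\{H,1/(1-\beta)\}$. They also propose Gossip-AGA, which adapts the period to the training loss.

Since $(1-1/e)D_\beta\le C_\beta\le D_\beta$, for $\beta\ge1/2$ these bounds have the same order as the better of the bounds for Gossip SGD and Local SGD. They do not tell us whether the combination gains more than a constant factor, or whether adaptivity gains anything. We settle both questions by counting the All-Reduces that linear speedup requires.

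**Challenges.** The known lower bounds for Local SGD follow the expected iterate under one step size and one period. An adaptive rule can synchronize just when the nodes disagree. It can also pause while gossip removes the disagreement, or take a long step and repair the damage later. We need a single problem on which all of these strategies fail.

### 1.1 Main Results

Let $T_0$ be the *horizon*: the goal is to reach error $1/\sqrt{nT_0}$ in $O(T_0)$ iterations. Table 1 gives the least number of All-Reduces with which this can be done.

| Data | Network | All-Reduces needed when $T_0\le cT_{\rm end}$ | $T_{\rm end}$ | Transient stage, Chen et al. | Transient stage, exact order |
|---|---|---|---|---|---|
| iid | no gossip | $\min\{T_0,\ n^{3/2}T_0^{1/2}\}$ | $\infty$ | $n^3H^2$ | $n^3H^2$ |
| iid | ring | $\min\{T_0,\ n^3\}$ | $n^5$ | $n^3H^2$ | $n^3H$ |
| iid | 2D torus | $T_0\,e^{-\Theta(\sqrt{T_0/n^3})}$ | $n^3\log^2n$ | $n^3H^2$ | $n^3\log^2H$ |
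| iid | 3D torus | $T_0$ | $n^3$ | $n^3H^2$ | $n^3$ |
| non-iid | $\beta\ge1/2$, Assumption 4 | $\min\{T_0,\ (nT_0)^{3/4}\}$ | $n^3/(1-\beta)^4$ | $n^3H^4$ | $n^3H^4$ |

*Table 1. Worst-case orders, for convex and non-convex problems alike. No All-Reduce is needed when $T_0\ge T_{\rm end}$. The last two columns allow one All-Reduce per $H$ iterations on average, with $H$ between a large constant and $1/(1-\beta)$. Corollary 1 is the precise statement.*

**A finite budget for iid data.** Local SGD needs more All-Reduces as the horizon grows. With gossip on any connected network whose weights are bounded below, $O(n^3)$ suffice at every horizon. On the ring with $n^3\ll T_0\ll n^5$, gossip alone fails and so do $n^3$ All-Reduces alone, but the two together succeed.

**No such gain for non-iid data.** Until the horizon is long enough for gossip to succeed by itself, gossip reduces the number of All-Reduces by at most a constant factor.

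**No gain from adaptivity.** The lower bounds in Table 1 allow step sizes and averaging times to be chosen with hindsight. The upper bounds use a constant step size and a constant period.

### 1.2 Contributions

- We prove lower bounds that hold simultaneously for all step-size and averaging schedules on one fixed problem (Theorems 2 and 3).
- We give an upper bound for periodic schedules (Theorem 1). It matches the lower bounds up to constants and an additive number of All-Reduces equal to the iteration count of noiseless gradient descent (Corollary 3).
- We derive the All-Reduce counts and transient stages in Table 1, where this additive term plays no role (Corollaries 1 and 2).

## 2 Related Work

Koloskova et al. (2020) give upper bounds for Gossip SGD and Local SGD, and Chen et al. (2021) refine them for Gossip-PGA. Vogels et al. (2022) and Takezawa et al. (2026) show that the effect of noise on Gossip SGD depends on the whole spectrum of $W$. Theorem 1 combines this observation with the argument of Chen et al. The lower bounds are the main new part of this paper.

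The closest lower bounds concern convex Local SGD. Woodworth et al. (2020) show that a jump in curvature turns noise into bias, and Glasgow et al. (2022) make this sharp. Patel et al. (2024, 2026) treat heterogeneous data. These results assume a constant step size, equal periods and no gossip. Our convex example uses the same source of bias. Drori and Shamir (2020) put the noise of each iteration in a new coordinate to handle adaptive step sizes on one machine, and we borrow that device.

Varying periods are studied by Wang and Joshi (2019), and by Spiridonoff et al. (2021), who obtain a horizon-independent number of rounds under strong convexity.

Lower bounds for general first-order algorithms (Lu and De Sa, 2021; Woodworth et al., 2021; Kluger et al., 2026) are much smaller than ours, because methods that accumulate minibatches need less communication. Our bounds concern the recursion of Gossip-PGA.

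## 3 Gossip SGD with Controlled Global Average

Let $J=\frac1n\mathbf 1\mathbf 1^\top$. The rows of $\mathbf x^{(k)}$ are the local models, and $\bar x^{(k)}$ is their mean.

> **Algorithm 1.** All nodes start at $x^{(0)}$. For $k=0,\dots,T-1$:
>
> 1. Node $i$ computes row $i$ of $\mathbf g^{(k)}$ as $\nabla F_i(x_i^{(k)};\xi_i^{(k)})$.
> 2. A controller chooses a step size $\gamma_k\in[0,1/L]$ and a matrix $M_k\in\{W,J\}$.
> 3. Set $\mathbf x^{(k+1)}=M_k(\mathbf x^{(k)}-\gamma_k\mathbf g^{(k)})$.
>
> The controller then outputs, at no cost, any convex combination of the points $x_i^{(k)}$.

An iteration with $M_k=J$ is an All-Reduce. The controller may know the problem and all past and future samples. Gossip-PGA, Gossip-AGA and event-triggered synchronization are special cases. Taking $W=I$ gives Local SGD.

The **periodic schedule $(s,m)$** uses a constant step size when $s$ divides $k$, and step size zero otherwise. It performs an All-Reduce when $sm$ divides $k+1$, and never if $m=\infty$. Gossip-PGA is the schedule $(1,H)$.

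### 3.1 Assumptions and analysis highlights

**Assumption 1 (Smoothness and noise).** Each $f_i$ is $L$-smooth. Samples are independent across nodes and iterations. Stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Assumption 2 (Scenario).** One of the following holds.

- *Convex.* Each $f_i$ is convex, and a minimizer $x^\star$ of $f$ satisfies $L\|x^{(0)}-x^\star\|^2\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le b^2$. We set ${\rm err}(x)=L(f(x)-f(x^\star))$.
- *Non-convex.* We have $f(x^{(0)})-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$ for all $x$. We set ${\rm err}(x)=\|\nabla f(x)\|^2$.

**Assumption 3 (Mixing matrix).** $W$ is nonnegative and doubly stochastic. We write $\beta=\|W-J\|_2\le1$.

These are the problem classes of Chen et al., and "iid" refers to $b=0$. Only the lower bounds use the next assumption. It holds for large rings and tori with uniform weights, and for $W=I$.

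**Assumption 4 (Symmetry).** The permutations of the nodes that preserve $W$ act transitively. If $b>0$, then also $Wz=\beta z$ for some nonzero $z\perp\mathbf 1$.

For a target error $\varepsilon^2$, define

$$N=L\Delta/\varepsilon^2,\qquad \nu=\sigma/\varepsilon,\qquad \zeta=b/\varepsilon .$$

Noiseless gradient descent takes $O(N)$ steps. When $\nu^2\ge n$, Parallel SGD takes $O(N\nu^2/n)$ steps. The network enters through

$$p_t=\frac1n\|W^t-J\|_F^2,\qquad G(s,m)=\sum_{j=1}^{m-1}p_{js},\qquad K(s,m)=\sum_{j=1}^{m-1}\beta^{js},$$

$$\Phi(s,m)=s\Big[\frac{\nu^2}{n}+\nu\sqrt{G(s,m)}+(\zeta+1)K(s,m)\Big].\tag{2}$$

**Analysis highlights.** The lower bounds have three steps.

- With orthogonal noise vectors, the distance of each node from a fixed axis is given by an exact formula, valid for every schedule.
- The objective lets the nodes advance along this axis only while they stay close to it. A potential function shows that long steps cost more than they gain.
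- From any sequence of steps that keeps the nodes close to the axis, we extract a periodic schedule that is as efficient up to constants.

### 3.2 Convergence analysis: periodic schedules

**Theorem 1.** *Let Assumptions 1–3 hold, with $\nu^2\ge n$. Run the schedule $(s,m)$ with step size $s/(16L\Phi(s,m))$ for $T\ge128N\Phi(s,m)$ iterations. Output the mean (convex scenario) or a uniformly random one (non-convex scenario) of the points $\bar x^{(js)}$, $0\le js<T$. Then the expected error is at most $\varepsilon^2$.* (Proof in Appendix B.)

**Remark 1.** Pausing can help on dense networks. If $\beta\le n^{-\delta}$ for a fixed $\delta>0$ and $b\le\sigma$, then $\Phi(\lceil1/\delta\rceil,\infty)=O_\delta(\nu^2/n)$. This matches Parallel SGD without any All-Reduce. A lower bound for all schedules must therefore account for the stride $s$.

### 3.3 Lower bound: convex scenario

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $W$ satisfy Assumptions 3 and 4, let $N\ge C_0$ and $\nu^2\ge C_0n$, and let $T\ge1$. There is a convex problem satisfying Assumptions 1 and 2 for which the following holds with probability at least $0.99$ over the samples.*

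*If any run of Algorithm 1 with $T$ iterations and at most $R$ All-Reduces outputs a point of error at most $2\varepsilon^2$, then there are integers $s,m\ge1$ such that*

$$T\ \ge\ \frac{N\,\Phi(s,m)}{C}\qquad\text{and}\qquad R+N\ \ge\ \frac{T}{sm}.\tag{3}$$

*If the output is one of the points $x_i^{(k)}$ or $\bar x^{(k)}$, the conclusion holds for arbitrarily large nonnegative step sizes.* (Proof in Appendix C.)

### 3.4 Lower bound: non-convex scenario

**Theorem 3.** *For step sizes in $[0,1/L]$, Theorem 2 also holds in the non-convex scenario.* (Proof in Appendix D.)

**Remark 2.** Both hard problems have bounded additive noise and dimension $O(n^2T^2)$. Their local objectives differ only by linear terms. When $b=0$, all nodes have exactly the same data distribution.

**Remark 3.** Suppose a controller guarantees expected error at most $\varepsilon^2$ on the whole class, with $T$ iterations and at most $R$ All-Reduces. On the hard problem its error is at most $2\varepsilon^2$ with probability at least $1/2$. Hence (3) holds.

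### 3.5 Comparison with Gossip SGD and Local SGD

Set $L=\Delta=\sigma=1$, with $b=0$ (iid) or $b=1$ (non-iid). Fix any sufficiently large constant $A$. A controller has *linear speedup at horizon $T_0$* if it guarantees expected error at most $1/\sqrt{nT_0}$ with $T=\lceil AT_0\rceil$ iterations. Let $R^\star(T_0)$ be the least number of All-Reduces that permits this. The *transient stage at period $H$* is the least horizon beyond which $R^\star(T_0)\le T/H$ always holds.

In the next two statements, constants may depend on $A$, and both $n$ and $T_0/n$ exceed a large constant. Rings and tori give equal weight to a node and each of its neighbors.

**Corollary 1.** *In each row of Table 1, $R^\star(T_0)$ has the stated order for $T_0\le cT_{\rm end}$, where $c>0$ is a constant, and is zero for $T_0\ge T_{\rm end}$. For $H$ between a large constant and $1/(1-\beta)$, the transient stage has the order in the last column.* (Proof in Appendix E.)

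The count falls abruptly. On the ring with iid data it goes from order $n^3$ to zero while the horizon changes by a constant factor. In particular, $o(n^3)$ All-Reduces cannot reduce the order of the transient stage of Gossip SGD, wherever they are placed.

**Corollary 2.** *Let the network be connected, and let all diagonal entries and all nonzero entries of $W$ be at least $w>0$. With iid data, $R^\star(T_0)=O(n^3)$ for every $T_0$. Under Assumption 4, $\sup_{T_0}R^\star(T_0)=\Theta(n^3)$. Here $A$ and the other constants may depend on $w$.* (Proof in Appendix E.)

## 4 Limits of Adaptive Global Average

Chen et al. show that Gossip-AGA satisfies the bound of Gossip-PGA at its largest period. The following result limits what any adaptive rule can gain.

**Corollary 3.** *Under the hypotheses of Theorem 2, suppose that some controller guarantees expected error $\varepsilon^2$ in either scenario, with $T$ iterations and at most $R$ All-Reduces. Then a periodic schedule guarantees the same error with $O(T)$ iterations and $O(R+N)$ All-Reduces. If also $\zeta\ge C_0$, it needs only $O(R)$ All-Reduces, and none when $R\le N$.* (Proof in Appendix F.)

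This is a worst-case statement. It leaves room for adaptive rules to help on particular problems, or to save the effort of tuning $H$.

## 5 Conclusion

We determined how many global averages Gossip SGD needs for linear speedup. Gossip and global averaging reinforce each other polynomially on a ring with iid data, and by at most a constant factor with worst-case non-iid data. Choosing step sizes and averaging times with hindsight does not change these orders. We have not optimized the constants, which are large. The lower bounds do not cover irregular networks, momentum or gradient tracking.

## Appendix A. Preliminary

**Normalization.** Measuring $x$ in units of $\varepsilon/L$ and $f$ in units of $\varepsilon^2/L$, we may take $L=\varepsilon=1$ in Appendices B–D. Then $\Delta=N$, $\sigma=\nu$ and $b=\zeta$. Write $\bar\nu=\nu/\sqrt n$.

**Notation.** Let $\tau(k)$ be the largest $j\le k$ such that $j=0$ or iteration $j-1$ is an All-Reduce.

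**Mixing matrix.** We have $WJ=JW=J$, and $W^t-J=(W-J)^t$ for $t\ge1$. Therefore

$$p_t\le\beta^{2t},\qquad p_{t+u}\le\beta^{2u}p_t,\qquad \frac1n\|W^t\|_F^2=\frac1n+p_t.\tag{4}$$

In particular, $p_t$ is nonincreasing and $G\le K$.

## Appendix B. Convergence analysis for periodic schedules

Observed once every $s$ iterations, the schedule $(s,m)$ is Gossip-PGA with matrix $W^s$ and period $m$. In this appendix, $k=0,\dots,T'-1$ counts its gradient steps, where $T'=\lceil T/s\rceil$. Put

$$e_k=\mathbb E\,{\rm err}(\bar x^{(k)}),\qquad X_k=\frac1n\mathbb E\|(I-J)\mathbf x^{(k)}\|_F^2,$$

and let $\bar e,\bar X$ be their averages over $k$.

**Lemma 1 (Descent; Koloskova et al., 2020, in the form proved by Chen et al., 2021, Lemmas 1 and 6).** *For $\gamma<1/4$ and doubly stochastic mixing, the following hold in the convex and non-convex scenarios respectively:*

$$\mathbb E\|\bar x^{(k+1)}-x^\star\|^2\le\mathbb E\|\bar x^{(k)}-x^\star\|^2-\gamma e_k+\tfrac32\gamma X_k+\gamma^2\bar\nu^2,$$

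$$\mathbb Ef(\bar x^{(k+1)})\le\mathbb Ef(\bar x^{(k)})-\tfrac14\gamma e_k+\tfrac34\gamma X_k+\tfrac12\gamma^2\bar\nu^2 .$$

**Lemma 2 (Consensus).** $\ \bar X\le2\gamma^2\nu^2G+2\gamma^2K^2(3\bar X+6\bar e+3\zeta^2)$.

*Proof.* Write $\mathbf g^{(l)}=\nabla^{(l)}+\Xi^{(l)}$, where $\nabla^{(l)}$ has rows $\nabla f_i(x_i^{(l)})$. Unrolling back to the last All-Reduce gives

$$(I-J)\mathbf x^{(k)}=-\gamma\sum_{l=\tau(k)}^{k-1}(W^{s(k-l)}-J)\big((I-J)\nabla^{(l)}+\Xi^{(l)}\big).$$

The noise vectors are uncorrelated across nodes and times, so the noise part of the sum has second moment at most $n\nu^2G$. By Cauchy–Schwarz, the squared norm of the gradient part is at most $K\sum_l\beta^{s(k-l)}\|(I-J)\nabla^{(l)}\|_F^2$. After summing over $k$, each $l$ has weight at most $K^2$.

It remains to bound $\frac1n\mathbb E\|(I-J)\nabla^{(l)}\|_F^2$. In the non-convex scenario it is at most $2X_l+2\zeta^2$. In the convex scenario, insert $\nabla f_i(\bar x^{(l)})$ and $\nabla f_i(x^\star)$, and use $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2\,{\rm err}(x)$. This gives $3X_l+6e_l+3\zeta^2$. ∎

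**Proof of Theorem 1.** Telescoping Lemma 1 gives, in both scenarios,

$$\bar e\le\frac{4N}{\gamma T'}+2\gamma\bar\nu^2+3\bar X .$$

By the choice of $\gamma$, each of $\gamma$, $\gamma\bar\nu^2$, $\gamma\nu\sqrt G$, $\gamma\zeta K$ and $\gamma K$ is at most $1/16$. Also $\gamma T'\ge8N$. Lemma 2 then gives $125\bar X\le4+6\bar e$. Hence $\bar e\le\frac58+\frac{12+18\bar e}{125}$, which implies $\bar e\le1$. In the convex scenario, Jensen's inequality transfers this bound to the mean. ∎

## Appendix C. Lower bound for convex scenario

### C.1 Proof outline for Theorem 2

Lemmas 3–5 do not use convexity, and Appendix D uses them again.

**Form of the hard problems.** Let $q=50n^2T^2$ and $x=(u,y)\in\mathbb R^{q+n}\times\mathbb R$. The function $f$ will depend on $u$ only through $r=\|u\|$, with

$$\nabla_uf=\kappa(r,y)\,u,\qquad0\le\kappa\le1 .$$

The initial point has $u=0$. Set

$$F_i(x;\xi)=f(x)+\langle v_i+\xi,u\rangle,$$

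where $\xi$ is uniform on $\{\pm\nu e_1,\dots,\pm\nu e_q\}$.

The vectors $v_i$ lie in the last $n$ coordinates of $u$, and they vanish if $\zeta=0$. Otherwise let $\Pi$ be the orthogonal projector onto $\{z\perp\mathbf 1:Wz=\beta z\}$. This space is invariant under the symmetries of $W$, so all rows of $\Pi$ have the same norm. Let $v_i$ be row $i$, rescaled to have norm $\zeta$. The matrix $V$ with rows $v_i$ satisfies $WV=\beta V$ and $JV=0$. Thus the $f_i$ average to $f$, and the noise and heterogeneity bounds hold.

With probability at least $1-(nT)^2/(2q)=0.99$, the $nT$ samples use distinct coordinates. **We fix such an outcome. The rest of the argument is deterministic and applies to every run.**

**Lemma 3 (Distance from the axis).** *At time $k$, all nodes have the same values $y_k$ and $r_k$ of $y$ and $r$. Let $\bar r_k=\|\bar u^{(k)}\|$, $\kappa_k=\kappa(r_k,y_k)$ and $c_{l,k}=\gamma_l\prod_{l<j<k}(1-\gamma_j\kappa_j)$. Then*

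$$\bar r_{k+1}^2=(1-\gamma_k\kappa_k)^2\bar r_k^2+\gamma_k^2\bar\nu^2,\tag{5}$$

$$r_k^2=\bar r_k^2+\nu^2\sum_{l=\tau(k)}^{k-1}c_{l,k}^2\,p_{k-l}+\zeta^2z_k^2,\qquad z_k=\sum_{l=\tau(k)}^{k-1}c_{l,k}\,\beta^{k-l}.\tag{6}$$

Put $\varrho=4100$ and $\gamma_\star=2048\varrho/\bar\nu^2$. For large $C_0$ we have $\gamma_\star\le1/8$ and $\bar\nu\ge1024$. We use three definitions.

- Iteration $k$ is *useful* if $r_k<\varrho$ and $\gamma_k\le\gamma_\star$.
- The *mass* of a set of iterations is the sum of their step sizes.
- An interval of iterations is *productive* if its mass is at most $1/2$ and its useful iterations have mass at least $1/16$.

Given constants $0<g\le256\vartheta$, the *barrier condition* at iteration $k$ is

$$-\partial_yf(r_k,y_k)-\vartheta\kappa_kr_k\ \ge\ \begin{cases}-g,&r_k<\varrho,\\ \ \ \,g,&r_k\ge\varrho.\end{cases}\tag{7}$$

Under (7), $y_{k+1}<y_k$ is possible only if $r_k<\varrho$. Define the potential $\Psi_k=y_k+\vartheta\bar r_k$.

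**Lemma 4 (Progress).** *If (7) holds for $k_0\le k<k_1$, then this range contains at least $4(\Psi_{k_0}-\Psi_{k_1})/g-1$ disjoint productive intervals.*

**Lemma 5 (Extracting a periodic schedule).** *If the run contains at least $c_1N$ disjoint productive intervals, where $0<c_1\le1/2$, then (3) holds with $C$ depending only on $c_1$.*

It will then suffice to build an objective on which success forces $\Psi$ to fall by $\Omega(Ng)$ while (7) holds.

### C.2 Proof of Lemma 3

Suppose the nodes share $(r_j,y_j)$ for all $j<k$. Then they share $\kappa_j$ and $\partial_yf$ at those times, so they share $y_k$. The matrix of their $u$-components is

$$\mathbf u^{(k)}=-\sum_{l<k}c_{l,k}\,M_{k-1}\cdots M_l\,(V+\Xi^{(l)}),$$

where $\Xi^{(l)}$ has rows $\xi_i^{(l)}$. The matrix product equals $W^{k-l}$ for $l\ge\tau(k)$ and equals $J$ otherwise.

By transitivity and (4), each row of $W^t$ has squared norm $1/n+p_t$. Each row of $J$ has squared norm $1/n$. The samples have norm $\nu$ and are orthogonal to each other and to all $v_i$. Hence $\bar r_k^2=\bar\nu^2\sum_{l<k}c_{l,k}^2$, and every row of $\mathbf u^{(k)}$ has the squared norm in (6). This completes the induction and also gives (5). ∎

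### C.3 Proof of Lemma 4

By (5), the triangle inequality in $\mathbb R^2$, and $\bar r_k\le r_k$,

$$\bar r_{k+1}\ge\sqrt{\bar r_k^2+\gamma_k^2\bar\nu^2}-\gamma_k\kappa_kr_k .$$

It follows that

$$\Psi_{k+1}-\Psi_k\ge\gamma_k\big(-\partial_yf-\vartheta\kappa_kr_k\big)+\vartheta\Big(\sqrt{\bar r_k^2+\gamma_k^2\bar\nu^2}-\bar r_k\Big).$$

By (7), this is always at least $-g\gamma_k$, and it is at least $g\gamma_k$ if $r_k\ge\varrho$. If instead $r_k<\varrho$ and $\gamma_k>\gamma_\star$, then

$$\sqrt{\bar r_k^2+\gamma_k^2\bar\nu^2}-\bar r_k\ge\frac{\gamma_k^2\bar\nu^2}{2\varrho+\gamma_k\bar\nu}\ge\gamma_k\min\Big\{\frac{\gamma_k\bar\nu^2}{4\varrho},\frac{\bar\nu}2\Big\}\ge512\gamma_k .$$

Since $512\vartheta\ge2g$, the increment is again at least $g\gamma_k$. Thus every iteration that is not useful raises $\Psi$ by at least $g\gamma_k$.

Define the *surplus* of an interval as its useful mass minus its other mass. We have shown that the whole range has surplus at least $(\Psi_{k_0}-\Psi_{k_1})/g$.

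Split the range from left to right, closing an interval as soon as its mass reaches $1/8$. The leftover part has surplus below $1/8$. A closed interval has useful mass at most $1/8+\gamma_\star\le1/4$, and hence surplus at most $1/4$. So at least $4(\Psi_{k_0}-\Psi_{k_1})/g-1$ closed intervals have positive surplus. In each of these, more than half of the mass is useful. Its mass is therefore at most $1/2$ and its useful mass is at least $1/16$. ∎

### C.4 Proof of Lemma 5

In this proof, $O(\cdot)$ hides constants that depend only on $c_1$.

**Choosing a block.** Keep $P=\lceil c_1N\rceil\le N$ productive intervals, and let $h=\lceil T/(R+N)\rceil$. Cut the intervals after each All-Reduce and at each positive multiple of $h$. This gives at most $P+R+T/h\le2(R+N)$ blocks, each of length at most $h$. Some block $I$ has useful mass $\mu\ge P/(32(R+N))$. We may assume $R\le T$, and clearly $c_1N\le T$. Hence

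$$h/\mu\le32(T+R+N)/P=O(T/N).\tag{8}$$

Let $a_k=\gamma_k$ for useful $k\in I$, and $a_k=0$ for all other integers $k$.

**Constraints inside the block.** For $l<k$ in $I$ we have $l\ge\tau(k)$. We also have $c_{l,k}\ge\gamma_l/2$, because $I$ has mass at most $1/2$. For useful $k\in I$, equation (6) therefore gives

$$\nu^2\sum_{l<k}a_l^2p_{k-l}\le4\varrho^2 .$$

Let $k'$ be the first useful iteration of $I$. Then $z_k=\omega z_{k'}+\sum_{k'\le l<k}c_{l,k}\beta^{k-l}$ for some $\omega\in[0,1]$. By (6), both $\zeta|z_k|$ and $\zeta|z_{k'}|$ are at most $\varrho$. Hence

$$\zeta\sum_{l<k}a_l\beta^{k-l}\le4\varrho .$$

Multiply both bounds by $a_k$, sum over $k$, and exchange the order of summation. With $C_1=4\varrho^2+4\varrho$, we obtain

$$\sum_la_lE_l\le C_1\mu,\qquad E_l:=\nu^2a_l\sum_{k>l}a_kp_{k-l}+\zeta\sum_{k>l}a_k\beta^{k-l}.\tag{9}$$

**Choosing one step.** Let $\alpha=\mu/(4h)$. Call $l\in I$ *good* if

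$$a_l+\dots+a_{l+t-1}\ge\alpha t\quad\text{for all }1\le t\le h .$$

We use the covering argument behind the one-sided maximal inequality. Take the leftmost index that is not good, remove an interval starting there that violates the inequality, and continue to its right. The removed intervals are disjoint and cover all indices that are not good. Their total length is at most $2h$, so the sum of $a_k$ over them is at most $2h\alpha=\mu/2$.

Good indices therefore carry at least half of $\sum_la_l$. By (9), some good $l$ has $E_l\le2C_1$.

**The schedule.** Set

$$\gamma=a_l,\qquad s=\lceil2\gamma/\alpha\rceil,\qquad m=\lceil h/s\rceil .$$

Then $sm\ge h\ge T/(R+N)$, which is the second inequality in (3). Goodness at $t=1$ gives $\gamma\ge\alpha$, so $s\le3\gamma/\alpha$. For $1\le j\le m-1$ we have $js+1\le h$, and goodness gives

$$a_{l+1}+\dots+a_{l+js}\ge\alpha js-\gamma\ge j\gamma.\tag{10}$$

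So the $j$-th portion of mass $\gamma$ after $l$ lies within distance $js$ of $l$. Since $p_t$ and $\beta^t$ are nonnegative and nonincreasing,

$$\sum_{k>l}a_kp_{k-l}\ge\gamma G(s,m),\qquad\sum_{k>l}a_k\beta^{k-l}\ge\gamma K(s,m).$$

Consequently $\gamma^2\nu^2G+\gamma\zeta K\le2C_1$. Also $\gamma K\le\gamma(m-1)\le\mu\le1/2$ by (10), and $\gamma\bar\nu^2\le2048\varrho$ because $l$ is useful. Each term in the bracket of (2) is thus $O(1/\gamma)$. By (8),

$$\Phi(s,m)=O(s/\gamma)=O(h/\mu)=O(T/N).\qquad∎$$

### C.5 Proof of Theorem 2

**The objective.** Let $B=\sqrt N$ and $\theta=8/B$, and let $\mathcal C$ be the cone $\{(u,y):\|u\|\le\theta y\}$. Define

$$f(x)=\tfrac14\,{\rm dist}(x,\mathcal C)^2+\phi(y),\qquad\phi(0)=0,\quad\phi'(y)=\theta^2\max\{-B,\min\{y,B\}\}.$$

This function is convex, is minimized at the origin, and has smoothness at most $\frac12+\theta^2\le1$. The run starts at $(0,B)$. Set $g=8\theta$ and $\vartheta=\theta/2$, so that $\phi'\le g=16\vartheta$.

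**The barrier.** The gradient of the first term is half the projection of $x$ onto the polar cone $\{y\le-\theta r\}$. This projection is $0$ on $\mathcal C$, is $x$ on the polar cone, and is $\frac{r-\theta y}{1+\theta^2}(u/r,-\theta)$ elsewhere. In all three cases,

$$\kappa r=\frac12\min\Big\{r,\frac{(r-\theta y)_+}{1+\theta^2}\Big\},\qquad\partial_yf\le g-\theta\kappa r .$$

The left side of (7) is therefore at least $-g+\vartheta\kappa r$. If $y\le B$ and $r\ge\varrho$, then $\kappa r\ge(r-8)/4\ge32$, so $\vartheta\kappa r\ge2g$. Hence (7) holds whenever $y_k\le B$.

**The final time.** A point with $f\le2$ has $|y|\le B/4$. Its distance from $\mathcal C$ is at most $\sqrt8$, so it also has $r\le\theta y+4\le6$. We claim that a successful run has a time $k_1$ with $\Psi_{k_1}\le B/2$.

If the output is $x_i^{(k_1)}$ or $\bar x^{(k_1)}$, then $\Psi_{k_1}\le B/4+6\vartheta$.

Otherwise the step sizes are at most $1$. Since the output is a convex combination of iterates, there is a first $k_1$ with $y_{k_1+1}\le B/4$. Then $y_{k_1}\le B/4+g\le B$, and $r_{k_1}<\varrho$ because $y$ decreases at that step. So $\Psi_{k_1}\le B/4+g+\vartheta\varrho$.

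As $g$ and $\vartheta$ are $O(1/B)$, the claim follows in both cases for large $C_0$.

**The initial time.** Since $\Psi_0=B$, there is a last $k_0<k_1$ with $\Psi_{k_0}\ge B$. If $y_{k_0}>B$, then (5) would give

$$\Psi_{k_0+1}\ge y_{k_0}-g\gamma_{k_0}+\vartheta\bar\nu\gamma_{k_0}>B,$$

which is impossible. Thus $y_{k_0}\le B$. For $k_0<k\le k_1$ we have $y_k\le\Psi_k<B$. So (7) holds throughout this range.

Lemma 4 gives at least $2B/g-1=N/32-1$ disjoint productive intervals, and Lemma 5 gives (3). ∎

## Appendix D. Lower bound for non-convex scenario

We keep the construction of Appendix C.1 and replace the cone by a sequence of short barriers.

**The objective.** Define three scalar functions.

- Let $\varphi(0)=0$ and $\varphi'(r)=\min\{r/2,2\}$ for $r\ge0$.
- Let $\chi$ equal $0$ on $[0,4]$ and $1$ on $[4100,\infty)$. Join these parts by two parabolic arcs of equal length, so that $\chi$ is $C^1$, $0\le\chi'\le2^{-11}$ and $|\chi''|\le2^{-22}$.
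- Let $\psi(y)=2^{11}(1+\cos(y/128))$. Then $0\le\psi\le2^{12}$, $|\psi'|\le16$ and $|\psi''|\le1/8$.

Set

$$f(u,y)=\varphi(r)+\varphi(|y|)+\chi(r)\psi(y),\qquad x^{(0)}=(0,N/2).$$

The first two terms together are $\frac12$-smooth. The $uu$, $uy$ and $yy$ blocks of the Hessian of the last term have norms at most $2^{-10}$, $2^{-7}$ and $1/8$ almost everywhere. So $f$ is $1$-smooth. Also $f\ge0$ and $f(x^{(0)})\le N$.

We have $\kappa r=\varphi'(r)+\chi'(r)\psi(y)\in[\varphi'(r),4]$, and smoothness gives $\kappa\le1$.

If $r\ge4$, then $\|\nabla_uf\|\ge2$. If $r\le4$ and $y\ge4$, then $\partial_yf=2$. An output of error at most $2$ therefore has $y<4$, and so does some iterate. Each iteration lowers $y$ by at most $18$.

**The barriers.** Consider the strips

$$[y_-,y_+]=128\big([\pi/6,5\pi/6]+2\pi j\big),\qquad0\le j<\lfloor N/(512\pi)\rfloor .$$

They are disjoint, lie inside $(4,N/2)$, and have width greater than $268$. In each strip $\partial_yf\le2-8\chi(r)$. Hence (7) holds there with $g=3$ and $\vartheta=1/64$.

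**Proof of Theorem 3.** Fix a strip. Let $k_1$ be the first time with $y_{k_1+1}<y_-$, and let $k_0-1$ be the last earlier time with $y>y_+$. Then $y_k$ lies in the strip for $k_0\le k\le k_1$. Also $r_{k_1}<\varrho$, because $y$ decreases at that step. Therefore

$$\Psi_{k_0}-\Psi_{k_1}\ge(y_+-18)-(y_-+18+\varrho/64)>160 .$$

By Lemma 4, this range contains a productive interval. Different strips give disjoint ranges, so the run has at least $\lfloor N/(512\pi)\rfloor$ disjoint productive intervals. Lemma 5 gives (3). ∎

## Appendix E. Number of All-Reduces and transient stage

### E.1 Proof of Corollary 1

Put $\lambda=T_0/n^3$ and $\ell=\sqrt{T_0/n}=n\sqrt\lambda$. The target $\varepsilon^2=1/\sqrt{nT_0}$ gives $N=\nu^2=n\ell$ and $T_0=N\ell$, with $\zeta=0$ or $\zeta=\nu$.

**Network estimates.** On the torus of dimension $D\le3$ and side $a=n^{1/D}$, the eigenvalues of $W$ are

$$\frac{1+2\sum_{j=1}^D\cos(2\pi z_j/a)}{2D+1},\qquad z\in\mathbb Z^D\cap(-a/2,a/2]^D .$$

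They are bounded away from $-1$, and their distance from $1$ is $\Theta(\|z\|^2/a^2)$. So $1-\beta=\Theta(a^{-2})$. Summing their $2t$-th powers over $z\ne0$ gives $p_t=\Theta(t^{-D/2})$ for $1\le t\le a^2$. With (4) for larger $t$, we obtain

$$\sum_{t=1}^hp_t=\begin{cases}\Theta\big(\sqrt{\min\{h,n^2\}}\big),&D=1,\\ \Theta\big(\log(1+\min\{h,n\})\big),&D=2,\\ \Theta(1),&D=3.\end{cases}\tag{11}$$

For $W=I$ this sum is $\Theta(h)$. For $\beta\ge1/2$ we also have $\sum_{t=1}^h\beta^t=\Theta(\min\{h,1/(1-\beta)\})$.

**Upper bounds.** By Theorem 1, the schedule $(1,m)$ has linear speedup, for large enough $A$, provided that

$$G=O(\sqrt\lambda)\quad\text{and}\quad K=\begin{cases}O(n\sqrt\lambda),&\text{iid},\\ O(\lambda^{1/4}),&\text{non-iid}.\end{cases}\tag{12}$$

For the five rows of Table 1, define $H_\star$ respectively as

$$\max\{1,\sqrt\lambda\},\qquad\max\{1,\lambda\},\qquad e^{\sqrt\lambda},\qquad1,\qquad\max\{1,\lambda^{1/4}\}.$$

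Both $G$ and $K$ vanish when $m=1$. By (11) and $G\le K\le\min\{m-1,1/(1-\beta)\}$, condition (12) holds for every $m\le H_\star$. In the second row this uses $\min\{\lambda,n^2\}\le n\sqrt\lambda$. Hence $R^\star=O(T_0/H_\star)$. When $T_0\ge T_{\rm end}$, the same estimates give (12) for every $m\le\infty$, so $R^\star=0$.

**Lower bounds.** Constants now depend on $A$. Suppose $R$ All-Reduces permit linear speedup. By Remark 3, there is a pair $(s,m)$ such that, with $h=sm$,

$$\Phi(s,m)=O(\ell),\qquad R\ge\frac{T_0}{h}-\frac{T_0}{\ell}.\tag{13}$$

The first bound forces $s=O(1)$ and $G(s,m)=O(\sqrt\lambda)$. In the non-iid case it also forces $K(s,m)=O(\lambda^{1/4})$.

If $m=1$, then $h=O(1)$. Suppose $m\ge2$. In the iid rows the diagonal of $W$ is at least a constant $w>0$, so $G\ge p_s\ge w^{2s}-1/n=\Omega(1)$. Monotonicity of $p_t$ then gives

$$\sum_{t=1}^hp_t\le s+sG=O(G)=O(\sqrt\lambda).\tag{14}$$

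In the non-iid row $K\ge2^{-s}$, and in the same way $\sum_{t=1}^h\beta^t=O(\lambda^{1/4})$.

Now let $T_0\le cT_{\rm end}$ with $c$ small. Comparing these bounds with the network estimates gives $h=O(H_\star)$, except in the third row, where it gives $h=O(e^{O(\sqrt\lambda)})$.

In every row $h\le\ell/2$. For $\lambda\le1$ this holds because $h=O(1)$ and $T_0/n$ is large. For $\lambda>1$ it follows from $\ell=n\sqrt\lambda$ and $n$ being large, using $\lambda\le cn^2$ in the second row and $\lambda\le c\log^2n$ in the third. So (13) gives $R\ge T_0/(2h)$, as claimed.

**Transient stage.** Once $T_0$ reaches the entry in the last column of Table 1, either $H\le H_\star$ or $T_0\ge T_{\rm end}$. The schedule $(1,H)$ then has linear speedup. If $T_0$ is a sufficiently small constant times that entry and $H$ is large, the lower bound just proved exceeds $T/H$. ∎

### E.2 Proof of Corollary 2

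We use Nash's classical argument. The matrix $Q=W^\top W$ is symmetric and stochastic, with $Q_{ij}\ge w^2$ on every edge. For nonzero $z\perp\mathbf 1$, let

$$\mathcal E(z)=\|z\|^2-\|Wz\|^2=\sum_{i<j}Q_{ij}(z_i-z_j)^2 .$$

After a change of sign, assume $M=\|z\|_\infty=z_i$. A shortest path from $i$ to the set $\{j:z_j\le M/2\}$ has at most $\min\{n,2\|z\|_1/M\}$ edges. Cauchy–Schwarz along this path gives

$$\mathcal E(z)\ge\frac{w^2M^2}{4\min\{n,2\|z\|_1/M\}}.$$

Since $\|z\|^2\le nM^2$, it follows that $1-\beta^2\ge w^2/(4n^2)$.

For a column $z$ of $W^t-J$ we have $\|z\|_1\le2$ and $\|z\|^2\le2M$, so $\mathcal E(z)\ge w^2\|z\|^6/128$. Each multiplication by $W$ therefore raises $\|z\|^{-4}$ by at least $w^2/64$. This gives $p_t\le8/(w\sqrt t)$.

Together with (4), these are the upper estimates used for the ring in Appendix E.1. The same argument gives $R^\star=O(n^3)$.

Under Assumption 4, take $T_0=cn^3$ with $c$ small. Since $p_1\ge w^2-1/n$, inequality (14) is impossible. Hence $m=1$ and $h=O(1)$, and (13) gives $R^\star=\Omega(n^3)$. ∎

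## Appendix F. Proof of Corollary 3

Take $(s,m)$ from Remark 3. By Theorem 1, this schedule succeeds in $\lceil128CT\rceil$ iterations. It uses $O(T/(sm))=O(R+N)$ All-Reduces, which is $O(R)$ if $R>N$.

Now let $R\le N$ and $\zeta\ge C_0$, where we may take $C_0\ge8C$. Then (3) gives $\Phi(s,m)\le2Csm$. The first term of $\Phi$ forces $m\ge2$, and the last term gives

$$\beta^{s(m-1)}\le\frac{K(s,m)}{m-1}\le\frac{4C}{\zeta}\le\frac12 .$$

Group the series for $K(s,\infty)$ and $G(s,\infty)$ into blocks of $m-1$ terms. By this bound and (4), each block is at most half the previous one. Hence $K(s,\infty)\le2K(s,m)$ and $G(s,\infty)\le2G(s,m)$, so $\Phi(s,\infty)\le2\Phi(s,m)$. By Theorem 1, the schedule $(s,\infty)$ succeeds in $O(T)$ iterations without any All-Reduce. ∎
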